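\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}

\def\RR{\mathbb R}
\def\cA{\mathcal A}
\def\cL{\mathcal L}
\def\cS{\mathcal S}
\newcommand{\OPT}{\ensuremath{\textsc{Opt}}}
\newcommand{\Reach}{\ensuremath{\textsc{Reach}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Approximation Schemes for Constrained MDPs under Local Transitions: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constrained Markov decision process (C-MDP) asks for a policy of maximum expected utility within a cost budget, and its chance-constrained variant (CC-MDP) bounds the probability of failure instead. Khonji stated that both problems have a fully polynomial-time approximation scheme (FPTAS) for deterministic Markov policies when transitions are local. We show that this statement is false unless $\mathrm P=\mathrm{NP}$: no constant approximation ratio is attainable, even if each state shares its future with at most one other state. We then derive three corrected versions from one short lemma on trimming lists. If states sharing a future form clusters of bounded size, the stated guarantee holds for every constant horizon. It holds for arbitrary horizons if the budget may be exceeded by a factor $1+\epsilon$. If the deterministic policy may use memory, it holds with the exact budget, for arbitrary horizons, and without any locality assumption.
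\end{abstract}

\section{Introduction}

A \emph{Markov decision process} (MDP) \cite{howard} describes an agent whose actions earn utility and move it randomly between states. In a constrained MDP (C-MDP) \cite{altman}, actions also consume a resource, whose expected use must stay within a budget. In a chance-constrained MDP (CC-MDP), the budget limits the probability of ever failing. An optimal randomized policy for a C-MDP can be found by linear programming, whereas optimizing over deterministic policies is NP-hard \cite{feinberg,kjw}.

Several approximation schemes address the deterministic case. Khonji, Jasour and Williams \cite{kjw} treat constant horizons, with policies that depend on the history. Khonji \cite[Theorem~3.9]{khonji} states an FPTAS for Markov policies and arbitrary horizons under \emph{local transitions}, meaning that each state shares reachable states with only a bounded number of others. His algorithm tabulates target utilities and divides each target among the successor states by solving a multiple-choice knapsack problem. McMahan \cite{mcmahan} gives an FPTAS for history-dependent deterministic policies, without locality, for a family of constraints that includes expected cost. His proof passes to a covering problem, augments states and actions with utility demands, approximates each Bellman update by a second dynamic program, and relaxes the demands to absorb rounding errors. For a different constraint, imposed after every history, Gan and Mandal \cite{gan} show that stationary policies are hard to approximate while history-dependent ones admit a bicriteria scheme.

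The tools we use come from multi-objective optimization. Bellman recursions on sets of value vectors appear in White \cite{white}, and with rounding in Mandow et al.\ \cite{mandow}. Trimming the lists of a dynamic program goes back to Ibarra and Kim \cite{ibarra}; see also Woeginger \cite{woeginger}. The geometric grid is that of Papadimitriou and Yannakakis \cite{py}, with one coordinate kept exact as in Herzel et al.\ \cite{herzel}. McMahan also uses a geometric grid and handles successors one at a time.

This paper reexamines the theorem of \cite{khonji}. We do not prove it as stated, because doing so would prove $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}). The theorem promises three things together: a Markov policy, an exact budget, and a running time polynomial in the horizon. Under the bounded-cluster form of locality on which the algorithm of \cite{khonji} relies, we obtain any two of them, always with utility at least $(1-\epsilon)$ times the optimum.

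\begin{center}\small
\begin{tabular}{lllll}
\hline
Transitions & Policy & Budget & Horizon & Result\\ \hline
disjoint & Markov & exact & any & FPTAS (Cor.~\ref{cor})\\
arbitrary & with memory & exact & any & FPTAS (Cor.~\ref{cor})\\
bounded clusters & Markov & exact & constant & FPTAS (Thm.~\ref{thm:main}a)\\
bounded clusters & Markov & $\times(1+\epsilon)$ & any & FPTAS (Thm.~\ref{thm:main}b)\\
clusters of size $\le2$ & Markov & exact & any & NP-hard (Thm.~\ref{thm:hard})\\
bounded overlap & Markov & $\times(1+\epsilon)$ & $3$ & NP-hard (Thm.~\ref{thm:overlap})\\ \hline
\end{tabular}
\end{center}

All four positive rows follow from Lemma~\ref{lem:trim}. For C-MDP the second row is McMahan's result, and the first is stated in \cite{khonji}; for these we contribute only the proof. The simplification is that our lists hold actual plans with their exact utilities and costs. We discard plans but never round their values. There are thus no utility targets to allocate, no knapsack subproblems, and no rounded values to compare with true ones.

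\section{Problem Definition}

We use the model of \cite{khonji}. All numbers are non-negative rationals written in binary, and the horizon is counted in unary.

\subsection{C-MDP.}
An instance has a set $\cS$ of $n$ states, a finite set $\cA$ of actions, transition probabilities $T(s,a,s')$, utilities $U(s,a)$, costs $C(s,a)$, an initial state $s_0$, a horizon $h\ge1$, and a budget $P$. All policies are deterministic. A \emph{Markov} policy chooses its action from the current state and time; these are the policies of \cite{khonji}. A \emph{history-dependent} policy may also use the earlier states. Let $S_k$ and $A_k$ be the state and action at time $k$. The problem is to maximize $v(\pi)=\mathbb E\sum_{k<h}U(S_k,A_k)$ subject to $c(\pi)=\mathbb E\sum_{k<h}C(S_k,A_k)\le P$.

\subsection{CC-MDP.}
Here a failure occurs at each time $k=0,\dots,h$ with probability $r(S_k)$, independently given the states, and $c(\pi)$ is the probability of at least one failure. We write $P$ for this budget too.

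To treat both problems at once, allow a dummy action at time $h$ and write
\begin{equation}\label{eq:vc}
v(\pi)=\mathbb E\sum_{k=0}^hU_k(S_k,A_k),\qquad
c(\pi)=\mathbb E\sum_{k=0}^h C_k(S_k,A_k)\prod_{j<k}\theta(S_j),
\end{equation}
where $U_k=U$ for $k<h$ and $U_h=0$. For C-MDP, take $\theta=1$, $C_k=C$ for $k<h$, and $C_h=0$. For CC-MDP, take $\theta=1-r$ and $C_k(s,a)=r(s)$, so that the sum splits the failure event by the time of the first failure.

\subsection{Assumptions.}
Let the \emph{level} $\cS_k$ consist of the states that some policy reaches at time $k$ with positive probability. Copies of a state in different levels are regarded as distinct. A state $s\in\cS_k$ is a \emph{predecessor} of $s'\in\cS_{k+1}$ if $T(s,a,s')>0$ for some $a$. Let $\Reach(s)$ be the non-empty set of states of $\cS_h$ reachable from $s$. Two states in the same level \emph{overlap} if their $\Reach$ sets intersect. A \emph{cluster} is a connected component of the overlap relation.

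\begin{definition}[Local Transition]
An instance has \emph{overlap at most $\psi$} if each state overlaps at most $\psi$ states, itself included. It has \emph{clusters of size at most $\psi$} if no cluster has more than $\psi$ states. It has \emph{disjoint transitions} if this holds with $\psi=1$.
\end{definition}

Bounded overlap is the definition printed in \cite[Definition~2.2]{khonji}. The algorithm there splits each level into sets of bounded size and treats them as the nodes of a tree, which requires the stronger condition of bounded clusters. We consider both conditions. For $\psi\le2$ they coincide.

\subsection{Benchmark.}
We assume that a feasible Markov policy exists, which can be tested by minimizing $c$ by backward induction. Let $\OPT$ be the largest utility of such a policy. An \emph{$\alpha$-approximation} returns a feasible policy of utility at least $\alpha\,\OPT$. An FPTAS is a $(1-\epsilon)$-approximation whose running time is polynomial in the input size and $1/\epsilon$. We may take $1/\epsilon$ to be a positive integer. Any relaxation of the budget is stated explicitly.

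\section{Algorithm}

We first trim a general recursion and then apply the result in three ways.

\subsection{Trimming a Bellman Recursion}

A \emph{system} has finitely many nodes, arranged in levels $0,\dots,h$, with a single root in level $0$. Each node $u$ has a dimension $d_u\ge1$ and a finite non-empty set of \emph{options}. Each option has at most $n$ \emph{children} in the next level, and none if $u$ is in level $h$. A \emph{plan} at $u$ consists of an option $a$ and a plan at each child $w$ of that option. Its \emph{profile} is the pair $x=(v,c)\in\RR_+^{d_u}\times\RR_+^{d_u}$ given by
\begin{equation}\label{eq:sys}
x=b_{u,a}+\sum_{w}M_{u,a,w}\,x_w,
\end{equation}
where $x_w$ is the profile of the plan at $w$. The offsets $b_{u,a}$ are non-negative and rational. Each map $M_{u,a,w}$ multiplies $v$ by one non-negative rational matrix and $c$ by another.

Put $D=(h+1)(n+1)$ and $\eta=\epsilon/(2D)$. The \emph{label} of a number $z>0$ is $\lfloor\log_{1+\eta}z\rfloor$, and zero has a label of its own. The operation \texttt{Trim} groups a list of profiles by the labels of all coordinates except the last coordinate of $c$. From each group it keeps one profile that minimizes this last coordinate. In dimension one, it keeps the cheapest profile in each utility interval.

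\begin{algorithm}[ht]
\caption{\texttt{Trim-DP}}\label{alg}
\For{each node $u$, from level $h$ down to level $0$}{
  \For{each option $a$ of $u$}{
    $X_a\leftarrow\{b_{u,a}\}$\;
    \For{each child $w$ of option $a$}{
      $X_a\leftarrow\texttt{Trim}\{x+M_{u,a,w}\,y : x\in X_a,\ y\in\cL_w\}$\;
    }
  }
  $\cL_u\leftarrow\texttt{Trim}\big(\bigcup_aX_a\big)$\;
}
\Return $\cL_{\mathrm{root}}$\;
\end{algorithm}

Each entry in Algorithm~\ref{alg} records its option and pointers to the entries $y$ from which it was built. Every entry of $\cL_u$ is therefore a plan, stored with its exact profile.

\begin{lemma}\label{lem:trim}
Fix $d$, and suppose that all dimensions are at most $d$. Then \texttt{Trim-DP} runs in time polynomial in $1/\epsilon$ and the bit size of the system. For every plan at the root, with profile $(v,c)$, the output contains a plan with profile $(v',c')$ such that, coordinatewise,
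\[
v'\ge(1-\epsilon)v\qquad\text{and}\qquad c'\le(1+\epsilon)c.
\]
If $d=1$, the second inequality can be replaced by $c'\le c$.
\end{lemma}

\begin{proof}
Let $\beta=1$ if $d=1$, and $\beta=1+\eta$ otherwise. Say that $(v',c')$ \emph{$j$-covers} $(v,c)$ if $v'\ge(1+\eta)^{-j}v$ and $c'\le\beta^jc$. This relation is preserved by sums, by the maps $M_{u,a,w}$, and by increasing $j$. If a list contains a $j$-cover of $x$, then after \texttt{Trim} it contains a $(j+1)$-cover of $x$.

Consider a profile \eqref{eq:sys}, and suppose that each $\cL_w$ contains a $j$-cover of $x_w$. After $i$ children have been processed, $X_a$ contains a $(j+i)$-cover of the corresponding partial sum. Hence $\cL_u$ contains a $(j+n+1)$-cover of $x$. By induction over the $h+1$ levels, the output contains a $D$-cover of every profile at the root. The inequalities follow because $(1+\eta)^D\le e^{\epsilon/2}\le1+\epsilon$.

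For the running time, let $q$ be the product of the denominators of all offset and matrix entries, and let $R$ be one plus the sum of these entries. By induction on \eqref{eq:sys}, every coordinate computed is an integer multiple of $q^{-(h+1)}$ and is at most $R^{h+1}$. All coordinates thus have polynomial bit length, and they lie in a range of $N=O(1+h\eta^{-1}\log(qR))$ labels, which can be found by comparison with powers of $1+\eta$. Each trimmed list has at most $N^{2d-1}$ entries.
\end{proof}

\subsection{FPTAS for (C)C-MDP under Disjoint Transition or with Memory}

\begin{corollary}\label{cor}
For every (C)C-MDP, one can compute in time polynomial in the input size and $1/\epsilon$ a feasible history-dependent policy whose utility is at least $1-\epsilon$ times that of every feasible history-dependent policy. In particular, its utility is at least $(1-\epsilon)\OPT$. It has polynomially many memory states, and under disjoint transitions it is Markov.
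\end{corollary}

\begin{proof}
Take the states of $\cS_k$ as the nodes of level $k$, each of dimension one. The options are the actions, and the children of an action are its possible next states. Conditioning \eqref{eq:vc} on the next state gives
\begin{equation}\label{eq:bell}
\begin{aligned}
v_s&=U_k(s,a)+\sum_{s'\in\cS_{k+1}}T(s,a,s')\,v_{s'},\\
c_s&=C_k(s,a)+\theta(s)\sum_{s'\in\cS_{k+1}}T(s,a,s')\,c_{s'},
\end{aligned}
\end{equation}
with empty sums for $k=h$. This has the form \eqref{eq:sys}, and the plans at $s_0$ are the history-dependent policies. Apply Lemma~\ref{lem:trim} with $d=1$, and return the listed plan of largest utility among those with $c\le P$.

To execute the plan, remember one list entry, play its action, and follow its pointer for the observed next state. Under disjoint transitions each state other than $s_0$ has only one predecessor, since two would overlap. The current state and time then determine the history, so the policy is Markov.
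\end{proof}

\subsection{FPTAS for (C)C-MDP under Local Transition}

\begin{lemma}\label{lem:tree}
All predecessors of the states of a cluster in level $k+1$ lie in a single cluster in level $k$.
\end{lemma}

\begin{proof}
If $s$ is a predecessor of $s'$, then $\Reach(s)\supseteq\Reach(s')$. So predecessors of equal or overlapping states overlap. Every state in level $k+1$ has a predecessor, and the claim follows along chains of overlaps.
\end{proof}

The clusters therefore form a tree with root $\{s_0\}$. A Markov policy is a choice of one joint action $a\in\cA^J$ at each node $J$ of this tree.

\begin{theorem}\label{thm:main}
Fix $\psi$. For a (C)C-MDP with clusters of size at most $\psi$, one can compute a Markov policy $\pi$ with $v(\pi)\ge(1-\epsilon)\OPT$ and whichever of the following guarantees is desired.
\begin{enumerate}
\item[(a)] $c(\pi)\le P$, in time polynomial in the input size, $1/\epsilon$, and $|\cA|^{\psi h}$. This is an FPTAS for every constant horizon.
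\item[(b)] $c(\pi)\le(1+\epsilon)P$, in time polynomial in the input size and $1/\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take as nodes the pairs $(J,\sigma)$, where $J\subseteq\cS_k$ is a cluster and $\sigma$ assigns actions to the states of its proper ancestors. There are at most $(h+1)n|\cA|^{\psi h}$ nodes. A run can reach $J$ only through its ancestors, so $\sigma$ determines, by a forward pass, the weights
\[
\mu(s)=\Pr(S_k=s),\qquad \nu(s)=\mathbb E\Big[\mathbf 1_{\{S_k=s\}}\prod_{j<k}\theta(S_j)\Big]\qquad(s\in J).
\]
Give the node dimension one and options $a\in\cA^J$. The children of option $a$ are the pairs $(J',\sigma\cup a)$ with $J'$ a child of $J$. All maps are the identity, and the offset is
\[
\Big(\sum_{s\in J}\mu(s)U_k(s,a_s),\ \sum_{s\in J}\nu(s)C_k(s,a_s)\Big).
\]
The plans at the root are the Markov policies, and by \eqref{eq:vc} the profile of $\pi$ is $(v(\pi),c(\pi))$. Apply Lemma~\ref{lem:trim} with $d=1$ and return the best listed plan with $c\le P$.

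(b) Take the cluster tree itself. A cluster $J$ has dimension $|J|$ and options $\cA^J$, and each option has all children of $J$ as its children. Equations \eqref{eq:bell} for $s\in J$, with the next states grouped by cluster, have the form \eqref{eq:sys}. Again the plans at the root are the Markov policies, with profiles $(v(\pi),c(\pi))$. Apply Lemma~\ref{lem:trim} with $d=\psi$ and return the best listed plan with $c\le(1+\epsilon)P$.
\end{proof}

\section{Hardness}

The algorithm of \cite{khonji} compares the choices at a cluster by the unweighted sum of the risks of its states. The relevant weights are the numbers $\nu(s)$ above, which depend on earlier actions that a backward pass has not yet chosen. This section shows that no other rule can repair the algorithm, unless $\mathrm P=\mathrm{NP}$. None of it is needed for the proofs above.

\subsection{(C)C-MDP with Clusters of Size Two}

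\begin{theorem}\label{thm:hard}
Fix $\alpha\in(0,1]$. Unless $\mathrm P=\mathrm{NP}$, neither C-MDP nor CC-MDP has a polynomial-time $\alpha$-approximation that returns Markov policies, even with two actions and clusters of size at most two.
\end{theorem}

In our instances utility equals cost, and both are proportional to a polynomial $f_0+\delta f_1+\cdots$ in a tiny number $\delta$. A feasible policy of large utility must have one particular value of $f_0$. The remaining budget then forces it to minimize $f_1$, which encodes a partition problem.

\begin{proof}
We reduce from the NP-complete problem \textsc{Partition} \cite{karp}: given positive integers $w_1,\dots,w_m$ with even sum $2B$, decide whether $\sum_iw_iy_i=B$ for some $y\in\{0,1\}^m$. We may assume that every $w_i\le B$.

\smallskip\noindent\emph{Parameters.}
Fix an integer $K\ge\max(3,2/\alpha)$, let $\Lambda=m^2(1+B)(1+2KB)$, and define
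\[
G(y)=\sum_{i\le j}(\Lambda^i+w_iy_i)\Lambda^{m+1-j}
+\sum_{i<j}2w_j(\Lambda^i+w_iy_i)\big(1+(K-1)y_j\big),
\]
with indices in $\{1,\dots,m\}$. Expanding gives
\[
G(y)=g_0+\sum_ig_iy_i+2(K-1)\sum_{i<j}w_iw_jy_iy_j
\]
for non-negative integers $g_0,\dots,g_m$. Put $\ell_i=g_i+(K-1)w_i(2B-w_i)$ and $\tau=g_0+\sum_i\ell_i-(K-1)B^2$. For $y\in\{0,1\}^m$ we then have
\begin{equation}\label{eq:square}
G(y)+\sum_i\ell_i(1-y_i)=\tau+(K-1)\Big(\sum_iw_iy_i-B\Big)^2.
\end{equation}
Moreover,
\begin{equation}\label{eq:tau}
0<\tau<G(1,\dots,1)\le(m+1)\Lambda^{m+1}.
\end{equation}
The first inequality holds because $\sum_i\ell_i\ge2(K-1)B^2$, and the second follows from \eqref{eq:square}. For the third, view $G(1,\dots,1)$ as a polynomial in $\Lambda$. Its leading term is $m\Lambda^{m+1}$, and its coefficients are non-negative with sum at most $m^2(1+B)(1+2KB)$.

\smallskip\noindent\emph{A weighted graph.}
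Place vertices $p_i,p'_i$ in level $2i-2$ for $1\le i\le m+1$, and $q_i,q'_i$ in level $2i-1$ for $1\le i\le m$. For each $i\le m$, a bit $x_i$ is chosen at $p_i$ and a bit $y_i$ at $q_i$. The arcs and their weights are
\[
\begin{array}{ll@{\qquad\quad}ll}
p_i\to q_i: & K^{x_i}+\delta\ell_ix_i, & q_i\to p_{i+1}: & K^{y_i},\\[2pt]
p_i\to q'_i: & \delta\big(\Lambda^i+w_i(1-x_i)\big), & q'_i\to p_{i+1}: & \Lambda^{m+1-i},\\[2pt]
p'_i\to q'_i: & 1, & q'_i\to p'_{i+1}: & K,\\[2pt]
p'_i\to q_i: & 2w_i. &&
\end{array}
\]
Let $f(x,y)$ be the sum, over all paths from $p_1$ to $p_{m+1}$, of the product of the arc weights. Write $f=f_0+\delta f_1+\delta^2f_2+\cdots$. The coefficients are non-negative integers. Leaving the unprimed track costs a factor $\delta$, so
\[
f_0=K^{\sum_i(x_i+y_i)}.
\]

Put $t=K^{m-1}\tau$. We claim that \emph{some $(x,y)$ has $f_0=K^m$ and $f_1\le t$ if and only if a partition exists.}

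First let $(x,y)$ be \emph{matched}, meaning that $x_i+y_i=1$ for all $i$. Then $f_0=K^m$, and three kinds of terms contribute to $f_1$.
\begin{itemize}
\item The unprimed path contributes $K^{m-1}\sum_i\ell_i(1-y_i)$.
\item The path that leaves the unprimed track only at $p_i$ and returns at $p_{j+1}$, where $i\le j$, contributes $K^{m-1}(\Lambda^i+w_iy_i)\Lambda^{m+1-j}$.
\item The path that leaves only at $p_i$ and returns at $q_j$, where $i<j$, contributes $K^{m-1}(\Lambda^i+w_iy_i)\,2w_jK^{y_j}$.
\end{itemize}
Since $K^{y_j}=1+(K-1)y_j$, equation \eqref{eq:square} gives
\begin{equation}\label{eq:f1}
f_1=t+K^{m-1}(K-1)\Big(\sum_iw_iy_i-B\Big)^2.
\end{equation}

Now let $(x,y)$ be unmatched, with $f_0=K^m$. Then $x_i+y_i$ takes the values $0$ and $2$ equally often, and each at least once. Counting only the paths with a single detour $p_i\to q'_i\to p_{i+1}$, we get
\[
f_1\ge K^{m-1}\Lambda^{m+1}\sum_iK^{1-x_i-y_i}
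\ge K^{m-1}\Lambda^{m+1}\Big(m+K+\frac1K-2\Big)>t,
\]
by $K\ge3$ and \eqref{eq:tau}. Together with \eqref{eq:f1}, this proves the claim.

\smallskip\noindent\emph{The MDP.}
Let $Q$ be the largest total weight leaving a vertex, over all choices of bits, when $\delta$ is replaced by $1$. The coefficients of $f$ sum to at most $F=Q^{2m}$. In particular $t\le F$, by \eqref{eq:f1}. Set $\delta=1/(2F)$. Then
\begin{equation}\label{eq:tail}
f_0+\delta f_1\le f\le f_0+\delta\big(f_1+\tfrac12\big)
\qquad\text{and}\qquad f\le f_0+\tfrac12 .
\end{equation}

The states are the vertices and absorbing states $z_1,\dots,z_{2m+1}$. Let $s_0=p_1$, $h=2m+1$ and $\cA=\{0,1\}$. For $i\le m$, the actions at $p_i$ and $q_i$ are the bits $x_i$ and $y_i$; elsewhere the action has no effect. A vertex in level $k$ follows each outgoing arc with probability equal to its weight divided by $Q$, and moves to $z_{k+1}$ with the remaining probability. Let $U$, $C$ and $r$ equal $1$ at $p_{m+1}$ and $0$ elsewhere. In both problems, a Markov policy amounts to a choice of $(x,y)$ and has $v=c=f/F$. The budget is
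\[
P=\frac{K^m+\delta(t+\frac12)}{F}<\frac{K^m+1}{F}\le1 .
\]
All these numbers can be computed in polynomial time, and the policy $x=y=0$ is feasible. In level $k$, each absorbing state is some $z_j$ with $j\le k$ and reaches only itself. The other states of that level, of which there are at most two, have $\Reach$ sets inside $\{z_j:j>k\}$. Hence clusters have size at most two.

If a partition exists, the claim and \eqref{eq:tail} give a feasible policy with $f\ge K^m$. Conversely, a feasible policy with $f_0\ge K^m$ has $f_0=K^m$ and $f_1\le t$, by \eqref{eq:tail} and integrality. So if no partition exists, every feasible policy has $f_0\le K^{m-1}$, and thus $f<2K^{m-1}\le\alpha K^m$. Testing whether the output of an $\alpha$-approximation has $f\ge\alpha K^m$ therefore decides \textsc{Partition}.
\end{proof}

\subsection{(C)C-MDP with Bounded Overlap}

Finally, bounded clusters cannot be weakened to bounded overlap in either part of Theorem~\ref{thm:main}.

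\begin{theorem}\label{thm:overlap}
Consider C-MDP or CC-MDP with $h=3$, two actions, and overlap at most $7$. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in the input size and $1/\epsilon$ always returns a Markov policy with $v\ge(1-\epsilon)\OPT$ and $c\le(1+\epsilon)P$.
\end{theorem}

\begin{proof}
Given a graph $(V,E)$ of maximum degree three and an integer $1\le\kappa\le|V|$, it is NP-complete to decide whether there is a vertex cover of size $\kappa$ \cite{gjs}. Let $m=|E|$ and $Z=m+(m+1)|V|$. From $s_0$, move to a state $e$ with probability $1/Z$ for each $e\in E$, and to a state $\hat u$ with probability $(m+1)/Z$ for each $u\in V$. State $\hat u$ leads to state $u$. At $e$, the action selects an endpoint $u$ of $e$ and leads to $u$. At $u$, the action $y_u\in\{0,1\}$ has utility and cost $y_u$ and leads to an absorbing state $(u,y_u)$ with failure probability $y_u$. All other utilities, costs and failure probabilities are zero.

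An edge state overlaps itself, at most four other edge states, and two states $\hat u$. A state $\hat u$ overlaps itself and at most three edge states. Every other state overlaps only itself.

Let $g\le m$ count the edges whose selected endpoint has $y_u=1$. Then $v=c=\big((m+1)\sum_uy_u+g\big)/Z$. Set $P=((m+1)\kappa+m)/Z\le1$. A policy has $v=P$ exactly when $\sum_uy_u=\kappa$ and $g=m$, and such a policy exists exactly when there is a vertex cover of size $\kappa$. Take $\epsilon=1/(2Z)$. If a cover exists, the algorithm's output satisfies $|v-P|\le1/(2Z)$, and so $v=P$. Testing this equality decides the problem.
\end{proof}

\section{Conclusion}

Unless $\mathrm P=\mathrm{NP}$, local transitions do not give an FPTAS for deterministic Markov policies with an exact budget and an arbitrary horizon. With bounded clusters, it is enough to allow memory, to relax the budget slightly, or to fix the horizon. In each case the scheme is a Bellman recursion on trimmed lists of plans, and one lemma supplies the analysis.

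\end{document}
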